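\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Radv}{\mathcal{R}_{\mathrm{Adv},\rho}}
\newcommand{\Rpoison}{\mathcal{R}^{\mathrm{Poison}}}
\newcommand{\Runif}{\mathcal{R}^{\mathrm{Unif}}}

\title{A short proof of the law of adversarial risk,\\ interpolation, and label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A classifier that fits noisy labels exactly can be accurate, but Paleka and Sanyal proved that it cannot be adversarially robust once the sample is large compared with a covering number $N$ of the data. We prove their theorem in a few lines by a single union bound, with no lemma and no concentration inequality. At their sample size, the proof gives three times their lower bound on the risk. It also reduces the dependence of the sample size on $N$ and the failure probability $\delta$ from $N\log(2N/\delta)$ to $N+\log(1/\delta)$, which we show is optimal up to a constant. Finally, it removes the logarithmic factor from their comparison of uniform label noise with poisoning.
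\end{abstract}

\section{Introduction}

Overparameterized models are often trained until they fit every label, including the wrong ones. This need not harm their test error \citep{bartlett}. It does harm their robustness, because an adversary can move a test point onto a nearby training point whose wrong label has been memorized.

\citet{belkin} observed that adversarial examples of this kind become abundant as the sample grows. \citet{sanyal} gave a finite-sample lower bound on the adversarial risk, for distributions with a family of heavy balls that each contain only one class. \citet{paleka} removed these assumptions. Their law holds for every distribution and every interpolating classifier, and the geometry enters only through a covering number. More recently, \citet{peng} proved related bounds for regression when the input density is bounded above and below.

The proof of Paleka and Sanyal, the only one we know of for their law, selects a family of heavy balls and shows that each of them receives a mislabeled sample. We look instead at the region that receives no mislabeled sample. On a fixed partition, this region has few possible values, and each value of large mass is very unlikely. Nothing has to be selected, and the masses of the individual cells play no role.

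Both ingredients are classical. The union bound is the one behind Occam's razor \citep{blumer}. The partition, a cover refined by the label, appears in \citet[Example 1 of the arXiv version]{xu}, who also count unions of cells in order to bound generalization error. Our contribution is to notice that these two ideas suffice to prove the law, and that they give its optimal form.

\paragraph{Overview}
Section~\ref{sec:main} states the law (Theorem~\ref{thm:ps}) and the stronger inequality that we prove (Theorem~\ref{thm:main}). The complete proof of both is Appendix~\ref{app:main}, which relies on no other result. Section~\ref{sec:size} shows that the resulting sample size is optimal, and Section~\ref{sec:poison} applies the same argument to poisoning.

\section{Forcing adversarial risk with one union bound}
\label{sec:main}

\paragraph{Setting}
Fix a norm on $\RR^d$, and write $\cB_r(x)$ for the closed ball with center $x$ and radius $r$. Let $\mu$ be a Borel probability measure on $\RR^d$, and let the ground truth $f^*:\RR^d\to\{0,1\}$ be measurable. At radius $\rho>0$, a classifier $f$ has adversarial risk
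\[
\Radv(f,\mu)=\PP_{x\sim\mu}\bigl[\exists z\in\cB_\rho(x):\ f(z)\ne f^*(x)\bigr].
\]
(If this event is not measurable, our lower bounds hold for its inner measure.)

The training set consists of $m$ independent pairs $(z_i,y_i)$. Here $z_i\sim\mu$, and $y_i$ is $f^*(z_i)$, flipped with probability $\eta\in(0,1]$ independently of $z_i$. We call $z_i$ \emph{mislabeled} if $y_i\ne f^*(z_i)$, and we call $f$ an \emph{interpolator} if $f(z_i)=y_i$ for all $i$.

Throughout, $\cC\subset\RR^d$ is a bounded Borel set with $\mu(\cC)>0$, for instance a compact one. Its \emph{covering number} $N$ is the least number of balls of radius $\rho/2$ needed to cover it. Logarithms are natural.

\begin{theorem}[{\citealp[Theorem 2]{paleka}}]
\label{thm:ps}
Let $\delta\in(0,1)$ and $m\ge\frac{8N}{\mu(\cC)\eta}\log\frac{2N}{\delta}$. With probability at least $1-\delta$, every interpolator $f$ satisfies
\[
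\Radv(f,\mu)\ge\tfrac14\mu(\cC).
\]
\end{theorem}

The original proof has four steps:
\begin{itemize}
\item restrict to the class that has more mass in $\cC$;
\item use a Chernoff bound to show that enough samples fall in that part of $\cC$;
\item prove a greedy subcover lemma, which finds heavy balls carrying half of its mass;
\item use a coupon collector estimate to put a mislabeled sample in every heavy ball.
\end{itemize}
The first and third steps each lose a factor of two in the risk, and the fourth costs a factor $\log N$ in the sample size. We drop the first three steps and replace the fourth.

\begin{theorem}
\label{thm:main}
Let $m\ge1$ and $\varepsilon>0$. With probability at least $1-4^Ne^{-\eta\varepsilon m}$, every interpolator $f$ satisfies
\[
\Radv(f,\mu)\ge\mu(\cC)-\varepsilon.
\]
\end{theorem}

The choice $\varepsilon=\mu(\cC)/4$ gives Theorem~\ref{thm:ps}, with $\frac34$ in place of $\frac14$ and with failure probability at most $(\delta/N)^{2N}$. The full proof, in Appendix~\ref{app:main}, is only a little longer than the following sketch.

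\textit{Proof sketch}~ Cut $\cC$ into $2N$ cells, each of diameter at most $\rho$ and within one class. A mislabeled sample makes its whole cell vulnerable. The cells with no mislabeled sample form one of at most $4^N$ fixed sets, and the noise misses a fixed set of mass above $\varepsilon$ with probability at most $e^{-\eta\varepsilon m}$.

Taking $\cC$ to be the support of $\mu$ shows that almost every point is vulnerable.

\begin{corollary}
Suppose that the support of $\mu$ is compact, with covering number $N$. Let $\varepsilon,\delta\in(0,1)$ and $m\ge\frac{N\log4+\log(1/\delta)}{\eta\varepsilon}$. With probability at least $1-\delta$, every interpolator has adversarial risk at least $1-\varepsilon$.
\end{corollary}

\begin{remark}
The proof uses the noise model only through one fact: each sample, independently, is mislabeled and lies in a given set $V\subseteq\cC$ with probability at least $\eta\mu(V)$. It therefore allows any input-dependent noise rate that is at least $\eta$ on $\cC$. It also applies to $k$ classes, with $2^{kN}$ in place of $4^N$.
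\end{remark}

\begin{remark}
The mass of the cells that a sample fails to hit is known as the \emph{missing mass}. Another route to a bound without $\log N$ would combine an estimate of its mean \citep{berend}, a concentration theorem for it \citep{mcallester}, and a Chernoff bound on the number of mislabeled samples in $\cC$. Counting unions of cells makes all three unnecessary.
\end{remark}

\section{Consequences for the sample size}
\label{sec:size}

\paragraph{Fewer samples suffice}
Take $\varepsilon=\frac34\mu(\cC)$ in Theorem~\ref{thm:main}. Since $\frac43\log4<2$, the conclusion of Theorem~\ref{thm:ps} already holds when
\begin{equation}
\label{eq:size}
m\ge\frac{2\,(N+\log(1/\delta))}{\eta\,\mu(\cC)}.
\end{equation}

\paragraph{The new bound is tight}
\citet[Section 3]{paleka} use the sphere to show that the sample size may have to be exponential in the dimension. An example on the line shows that \eqref{eq:size} is optimal in the worst case, up to a constant, in all four parameters at once.

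\begin{proposition}
\label{prop:tight}
Fix an integer $N\ge1$ and reals $\rho>0$, $p\in(0,1]$ and $\eta,\delta\in(0,\frac12]$. There are a distribution $\mu$ on $\RR$, a ground truth $f^*$, and a compact set $\cC$ of mass $p$ and covering number $N$ with the following property. If
\[
m<\frac{N+\log(1/\delta)}{18\,\eta p},
\]
then with probability greater than $\delta$ some interpolator has adversarial risk less than $p/4$.
\end{proposition}

\textit{Proof sketch}~ Spread mass $p$ evenly over $N$ well separated intervals, and spread the remaining mass very thinly. A mislabeled sample exposes at most one interval. Exposing a constant fraction of them takes on the order of $N/(\eta p)$ samples, and exposing even one with confidence $1-\delta$ takes on the order of $\log(1/\delta)/(\eta p)$. Appendix~\ref{app:tight} gives the details.

\section{Uniform noise and poisoning}
\label{sec:poison}

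\citet[Appendix C]{paleka} compare random noise with an adversary who places $n\ge1$ mislabeled points anywhere in the support of $\mu$. Each side is scored by the mass lying near its mislabeled points:
\[
\Rpoison_{\rho}=\sup_{s_1,\dots,s_n\in\operatorname{supp}\mu}\mu\Bigl(\bigcup_{j=1}^n\cB_\rho(s_j)\Bigr),
\qquad
\Runif_{\rho}=\mu\Bigl(\bigcup_{i\le T:\ y_i\ne f^*(z_i)}\cB_\rho(z_i)\Bigr),
\]
where the second quantity refers to a noisy training set of size $T$. They show that $\Runif_{2\rho}\ge\frac12\Rpoison_\rho$ with probability at least $1-\delta$, for $T$ of order $n\log(n/\delta)/(\eta\Rpoison_\rho)$. The factor $\log n$ again comes from collecting coupons, and it can be removed.

\begin{theorem}
\label{thm:poison}
Let $\delta\in(0,1)$ and $T\ge\frac{4(n\log4+\log(1/\delta))}{\eta\Rpoison_\rho}$. With probability at least $1-\delta$,
\[
\Runif_{2\rho}\ge\tfrac12\Rpoison_\rho.
\]
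\end{theorem}

Suppose that a poisoner corrupts $n=\lfloor\eta m\rfloor$ of $m$ points and achieves a constant score. For fixed $\delta$, uniform noise then achieves half that score, at twice the radius, with $T=O(m)$ samples rather than $O(m\log m)$.

\textit{Proof sketch}~ Run the proof of Theorem~\ref{thm:main} with $\cC$ equal to the union of the poisoner's balls. See Appendix~\ref{app:poison}.

\appendix

\section{Proof of Theorems~\ref{thm:ps} and~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix a cover of $\cC$ by $N$ balls of radius $\rho/2$. Group the points of $\cC$ by the first ball that contains them and by the value of $f^*$. This partitions $\cC$ into at most $2N$ measurable cells. Let $U$ be the union of the cells that contain no mislabeled sample.

Every $x\in\cC\setminus U$ shares its cell with a mislabeled $z_i$. Then $\|x-z_i\|\le\rho$, and every interpolator has $f(z_i)=y_i\ne f^*(z_i)=f^*(x)$. Hence, for all interpolators at once,
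\[
\Radv(f,\mu)\ge\mu(\cC)-\mu(U).
\]
For a fixed union of cells $V$, the event $U=V$ requires that no mislabeled sample fall in $V$, which has probability $(1-\eta\mu(V))^m\le e^{-\eta\mu(V)m}$. There are at most $2^{2N}$ such unions. Summing over those with $\mu(V)>\varepsilon$ gives
\begin{equation}
\label{eq:tail}
\PP[\mu(U)>\varepsilon]\le4^Ne^{-\eta\varepsilon m},
\end{equation}
which proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:ps}, take $\varepsilon=\mu(\cC)/4$. The hypothesis on $m$ reads $\eta\varepsilon m\ge2N\log(2N/\delta)$. So every interpolator has risk at least $\frac34\mu(\cC)$, except with probability at most
\[
4^N\Bigl(\frac{\delta}{2N}\Bigr)^{2N}=\Bigl(\frac\delta N\Bigr)^{2N}\le\delta.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
Put $m_0=(N+\log(1/\delta))/(18\eta p)$ and $L=16\rho m_0/p$. Let $J=[-L,0]$, and let $I_j=[3j\rho,(3j+1)\rho]$ for $1\le j\le N$. Define
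\[
\cC=\bigcup_{j=1}^NI_j,\qquad
\mu=\frac pN\sum_{j=1}^N\mathrm{Unif}(I_j)+(1-p)\,\mathrm{Unif}(J),\qquad
f^*\equiv0.
\]
Each $I_j$ is a ball of radius $\rho/2$, and any two of the $N+1$ intervals are at least $2\rho$ apart. So $\cC$ has covering number $N$ and mass $p$.

Let $m<m_0$. The samples are almost surely distinct, so the indicator $f$ of the set of mislabeled samples is an interpolator. Its risk is the mass of the points within $\rho$ of that set. A mislabeled sample contributes at most $p/N$ to this mass if it lies in $\cC$, and at most $2\rho/L$ if it lies in $J$. If $K\sim\mathrm{Bin}(m,\eta p)$ counts the mislabeled samples in $\cC$, then
\[
\Radv(f,\mu)\le\frac{Kp}{N}+\frac{2\rho m}{L}<\frac{Kp}{N}+\frac p8.
\]
It remains to show that $\PP[K\le N/8]>\delta$. Since $18\eta pm<N+\log(1/\delta)$, at least one of two cases holds.
\begin{itemize}
\item If $16\eta pm<N$, Markov's inequality gives $\PP[K>N/8]\le8\eta pm/N<\frac12\le1-\delta$.
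\item If $2\eta pm<\log(1/\delta)$, the inequality $1-t\ge e^{-2t}$ on $[0,\frac12]$ gives $\PP[K=0]=(1-\eta p)^m\ge e^{-2\eta pm}>\delta$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:poison}}
\label{app:poison}

\begin{proof}
Write $R=\Rpoison_\rho$. It is positive, because balls centered in the support have positive mass. Choose $s_1,\dots,s_n$ so that $\cC=\bigcup_j\cB_\rho(s_j)$ has mass at least $3R/4$. This set is covered by $n$ balls of radius $\rho$.

Define $U$ as in Appendix~\ref{app:main}, with $2\rho$ in place of $\rho$ and $T$ in place of $m$. Every point of $\cC\setminus U$ is within $2\rho$ of a mislabeled sample, so $\Runif_{2\rho}\ge3R/4-\mu(U)$. By \eqref{eq:tail},
\[
\PP\bigl[\Runif_{2\rho}<R/2\bigr]\le\PP[\mu(U)>R/4]\le4^ne^{-\eta RT/4}\le\delta.\qedhere
\]
\end{proof}

\end{document}
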